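# A short convergence proof for the lagged diffusivity fixed point iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Galligani's convergence theorem for the inexact lagged diffusivity iteration, applied to the finite difference equations of a steady state reaction diffusion problem. On a ball containing the solution and the iterates, the diffusivity is assumed to be Lipschitz continuous with constant $\Lambda$ and bounded below by $\sigma_{\min}>0$, and the reaction term to be continuous and uniformly monotone with constant $c$. If the difference quotients of the solution are bounded by $\beta$, with $\Lambda^2\beta^2<2c\sigma_{\min}$, and the inner residuals tend to zero, then the solution is unique in the ball and the iterates converge to it. Both conclusions follow from one scalar inequality on the edges of the grid. No bound on the difference quotients of the iterates is needed.

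**Key Words:** Quasilinear systems, lagged diffusivity, finite differences, inexact iteration.

**AMS Classification:** 65H10, 65N06, 65N22

## 1 Introduction

The system of quasilinear equations

$$\mathbf F(\mathbf u)\equiv A(\mathbf u)\mathbf u+\mathbf G(\mathbf u)-\mathbf s=\mathbf 0 \tag{1}$$

arises from the finite difference discretization of a reaction diffusion equation whose diffusivity depends on the unknown. The lagged diffusivity iteration passes from an iterate $\mathbf w$ to the next one by solving approximately

$$\mathbf F_{\mathbf w}(\mathbf u)\equiv A(\mathbf w)\mathbf u+\mathbf G(\mathbf u)-\mathbf s=\mathbf 0. \tag{2}$$

Galligani [1, Theorem 1], who refers to Meyer [6] for parts of the analysis, proved convergence under the condition

$$\gamma\equiv\frac{\Lambda^2\beta^2}{2c\,\sigma_{\min}}<1, \tag{3}$$

with the constants defined in Section 2. He assumes that the iterates stay in a ball and have bounded difference quotients, and that the inner residuals tend to zero. Related problems, including convection and time dependence, have also been studied (see [2], [3], [7], [8]).

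We prove this theorem with the same condition (3), and without the assumption on the difference quotients of the iterates.

The proof lets the change in the diffusivity multiply the gradient of the solution, rather than that of the iterate. This device is known. The closest arguments are those of List and Radu [5, Theorem 3.1], for a stabilized iteration for Richards' equation, and of Khrais and Verfürth [4, Theorem 4], for an equation with small data and no reaction term. Both estimate a norm of the gradient of the error and then use a Poincaré or Sobolev inequality, under smallness conditions different from (3). Here the gradient of the error is eliminated on each edge, before any sum is taken. The resulting inequality gives uniqueness and convergence together.

## 2 Statement of the problem

On the unit square $R$, consider

$$-\operatorname{div}\big(\sigma(x,y,u)\nabla u\big)+g(x,y,u)=s(x,y)\ \text{ in } R,\qquad u=0\ \text{ on }\partial R. \tag{4}$$

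Let $h=1/(N+1)$. The mesh points are $P=(ih,jh)$, $0\le i,j\le N+1$, and $R_h$ is the set of the $n=N^2$ interior ones. A vector $\mathbf u\in\mathbb R^n$ is identified with a grid function $u_P=u_{ij}$ that vanishes at the boundary points. We write $\sigma_P(t)=\sigma_{ij}(t)=\sigma(ih,jh,t)$, and likewise for $g$. We also set

$$\langle\mathbf u,\mathbf v\rangle=h^2\sum_{P\in R_h}u_Pv_P,\qquad \|\mathbf u\|_h=\langle\mathbf u,\mathbf u\rangle^{1/2}=h\|\mathbf u\|,$$

where $\|\cdot\|$ is the Euclidean norm.

The scheme of [1] is the system (1) with $\mathbf G(\mathbf u)_P=g_P(u_P)$, $\mathbf s_P=s(P)$ and

$$\begin{aligned}h^2\big(A(\mathbf w)\mathbf u\big)_{ij}={}&\sigma_{ij}(w_{ij})(u_{ij}-u_{i-1,j})-\sigma_{i+1,j}(w_{i+1,j})(u_{i+1,j}-u_{ij})\\&+\sigma_{ij}(w_{ij})(u_{ij}-u_{i,j-1})-\sigma_{i,j+1}(w_{i,j+1})(u_{i,j+1}-u_{ij}).\end{aligned}\tag{5}$$

An *edge* is a pair $e=(P,Q)$ of adjacent mesh points, at least one of them interior, with $P$ to the right of $Q$ or above it. The backward difference quotients of $\mathbf u$ are the numbers $D_e\mathbf u=(u_P-u_Q)/h$. For all $\mathbf u,\mathbf w,\mathbf z$,

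$$\langle A(\mathbf w)\mathbf u,\mathbf z\rangle=h^2\sum_{e=(P,Q)}\sigma_P(w_P)\,D_e\mathbf u\,D_e\mathbf z. \tag{6}$$

Indeed, the coefficient of $z_{ij}$ on the right comes from the four edges at $(ih,jh)$, and these give the four terms of (5).

Let $\Omega=\{\mathbf u:\|\mathbf u\|_h\le\rho\}$. We assume the following **Smoothness Conditions**, for all $\mathbf u,\mathbf v\in\Omega$ and all mesh points $P$, with positive constants $\sigma_{\min}$, $\Lambda$ and $c$.

- (i) $\mathbf G$ is continuous on $\Omega$.
- (ii) $\sigma_P(u_P)\ge\sigma_{\min}$.
- (iii) $|\sigma_P(u_P)-\sigma_P(v_P)|\le\Lambda|u_P-v_P|$.
- (iv) $\big(g_P(u_P)-g_P(v_P)\big)(u_P-v_P)\ge c\,(u_P-v_P)^2$.

All four are assumed in [1]; see conditions (i)–(iv) and formulae (16), (19), (20) there. We shall also use two **Properties**, the first of the ball and the second of a grid function $\mathbf v$.

- (I) The radius satisfies $(\tilde c+c)\rho\ge\|\mathbf G(\mathbf 0)-\mathbf s\|_h$, where $\tilde c\ge0$ is a constant such that $\langle A(\mathbf w)\mathbf u,\mathbf u\rangle\ge\tilde c\|\mathbf u\|_h^2$ for all $\mathbf u,\mathbf w\in\Omega$.
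- (II) $|D_e\mathbf v|\le\beta$ for every edge $e$.

By (6) and (ii), the value $\tilde c=0$ is always admissible. The radius $\rho=(\|\mathbf G(\mathbf 0)\|_h+\|\mathbf s\|_h)/(\tilde c+c)$ used in [1] satisfies (I). Property (II) is the bound (21) of [1], which we need for one solution only.

## 3 Monotonicity of the lagged mapping

**Lemma 1.** Assume (ii)–(iv). Let $\mathbf u,\mathbf v,\mathbf w\in\Omega$, and let $\mathbf v$ have Property (II). Then

$$\langle\mathbf F_{\mathbf w}(\mathbf u)-\mathbf F(\mathbf v),\mathbf u-\mathbf v\rangle\ge c\,\|\mathbf u-\mathbf v\|_h^2-c\gamma\,\|\mathbf w-\mathbf v\|_h^2. \tag{7}$$

**Proof.** On an edge $e=(P,Q)$ put $a=\sigma_P(w_P)$, $b=\sigma_P(v_P)$, $p=D_e\mathbf u$ and $q=D_e\mathbf v$. Apply the inequality $4XY\ge-(X-Y)^2$ to $X=ap-bq$ and $Y=a(p-q)$, whose difference is $(a-b)q$. With (ii), (iii) and (II), this gives

$$(ap-bq)(p-q)\ge-\frac{(a-b)^2q^2}{4a}\ge-\frac{c\gamma}{2}\,(w_P-v_P)^2. \tag{8}$$

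Multiply by $h^2$ and sum over the edges. Each interior point occurs as $P$ exactly twice, and $w_P-v_P=0$ on the boundary. Hence, by (6),

$$\langle A(\mathbf w)\mathbf u-A(\mathbf v)\mathbf v,\mathbf u-\mathbf v\rangle\ge-c\gamma\,\|\mathbf w-\mathbf v\|_h^2.$$

By (iv), $\langle\mathbf G(\mathbf u)-\mathbf G(\mathbf v),\mathbf u-\mathbf v\rangle\ge c\|\mathbf u-\mathbf v\|_h^2$. Adding the two inequalities gives (7). $\sharp$

## 4 Convergence of the lagged diffusivity iteration

Given tolerances $\varepsilon_\nu\ge0$ and a starting vector $\mathbf u^{(0)}$, the iteration accepts as its next iterate any $\mathbf u^{(\nu+1)}$ such that

$$\|\mathbf F_{\mathbf u^{(\nu)}}(\mathbf u^{(\nu+1)})\|\le\varepsilon_{\nu+1},\qquad\nu=0,1,\dots \tag{9}$$

The choice of the inner solver plays no role.

**Theorem 1.** Let the Smoothness Conditions (i)–(iv) hold on $\Omega$.

(a) If $\Omega$ has Property (I), then (1) has a solution in $\Omega$.

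(b) Let $\mathbf u^*\in\Omega$ be a solution of (1) with Property (II), and let (3) hold. Then every sequence $\{\mathbf u^{(\nu)}\}\subset\Omega$ that satisfies (9) with $\varepsilon_\nu\to0$ converges to $\mathbf u^*$, and $\mathbf u^*$ is the only solution of (1) in $\Omega$.

**Proof.** (a) We use the standard argument (see, e.g., [9, §6.3]) based on Brouwer's theorem: a continuous mapping of a closed ball of $\mathbb R^n$ into itself has a fixed point. If $\rho=0$, then (I) gives $\mathbf F(\mathbf 0)=\mathbf 0$. Let $\rho>0$. For $\|\mathbf u\|_h=\rho$, (I) and (iv) give

$$\langle\mathbf F(\mathbf u),\mathbf u\rangle\ge(\tilde c+c)\rho^2-\|\mathbf G(\mathbf 0)-\mathbf s\|_h\,\rho\ge0.$$

The mapping $\mathbf F$ is continuous by (i) and (iii). If it had no zero in $\Omega$, then $\mathbf u\mapsto-\rho\,\mathbf F(\mathbf u)/\|\mathbf F(\mathbf u)\|_h$ would have a fixed point. At that point $\|\mathbf u\|_h=\rho$ and $\langle\mathbf F(\mathbf u),\mathbf u\rangle=-\rho\|\mathbf F(\mathbf u)\|_h<0$, a contradiction.

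(b) Put $d_\nu=\|\mathbf u^{(\nu)}-\mathbf u^*\|_h$, and apply Lemma 1 with $\mathbf u=\mathbf u^{(\nu+1)}$, $\mathbf v=\mathbf u^*$ and $\mathbf w=\mathbf u^{(\nu)}$. By (9) and the Cauchy–Schwarz inequality, the left side of (7) is at most $h\varepsilon_{\nu+1}d_{\nu+1}$. Therefore

$$d_{\nu+1}^2\le\gamma\,d_\nu^2+\frac{h\varepsilon_{\nu+1}}{c}\,d_{\nu+1}. \tag{10}$$

Since $d_\nu\le2\rho$, the number $L=\limsup d_\nu^2$ is finite, and (10) gives $L\le\gamma L$. Thus $L=0$.

Finally, any solution in $\Omega$, repeated as a constant sequence, satisfies (9). This sequence converges to $\mathbf u^*$, so the solution equals $\mathbf u^*$. $\sharp$

Under the hypotheses of [1, Theorem 1], the ball has Property (I) and its solutions have Property (II). Parts (a) and (b) therefore give all the conclusions of that theorem.

## 5 Concluding remarks

The following observations are not needed for Theorem 1.

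- **Rate of convergence.** Under the hypotheses of Theorem 1(b),
$$d_{\nu+1}\le\sqrt\gamma\,d_\nu+\frac{h\varepsilon_{\nu+1}}{c}. \tag{11}$$
This is clear if $d_{\nu+1}\le\sqrt\gamma\,d_\nu$. Otherwise, use $\gamma d_\nu^2\le\sqrt\gamma\,d_\nu d_{\nu+1}$ in (10) and divide by $d_{\nu+1}$. With exact inner solves, the error is thus multiplied by at most $\sqrt\gamma$ at every step.

- **Removal of the ball.** Suppose that (i)–(iv) hold on all of $\mathbb R^n$, that a solution has Property (II), and that (3) holds. Then (11) is valid for any sequence satisfying (9). If $\varepsilon_\nu\to0$, it shows that the sequence is bounded, so Theorem 1(b) applies on a large enough ball. In this case the solution is unique in $\mathbb R^n$, and the iteration converges from every starting vector.

- **Comparison with [1].** The proof there makes two energy estimates, one for uniqueness and one for convergence. Each carries separate boundary sums and a free parameter. The second also needs a bound on the difference quotients of the iterates that varies with $\varepsilon_\nu$, an index beyond which the resulting factor is less than one, and the Toeplitz lemma. Here these steps are replaced by (8), its sum over the edges, and the inequality $L\le\gamma L$. Inequality (8) is an optimal form of Young's inequality and is not new in itself. The simplification comes from applying it edge by edge with the lagged argument $\mathbf w$ left free. The choice $\mathbf w=\mathbf u$ in (7) recovers the monotonicity estimate (25) of [1], with the same constant.

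## References

[1] Galligani E.: *Lagged diffusivity fixed point iteration for solving steady-state reaction diffusion problems*, International Journal of Computer Mathematics, 89 (2012), 998–1016.

[2] Galligani E.: *Lagged diffusivity method for the solution of nonlinear diffusion convection problems with finite differences*, Advances in Difference Equations, 2012 (2012), article 30.

[3] Galligani E.: *A nonlinearity lagging for the solution of nonlinear steady state reaction diffusion problems*, Communications in Nonlinear Science and Numerical Simulation, 18 (2013), 567–583.

[4] Khrais M., Verfürth B.: *Adaptive iterative numerical homogenization for quasilinear nonmonotone elliptic PDE*, arXiv:2606.27256 (2026).

[5] List F., Radu F.A.: *A study on iterative methods for solving Richards' equation*, Computational Geosciences, 20 (2016), 341–353. (Theorem numbering as in arXiv:1507.07837).

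[6] Meyer G.H.: *The numerical solution of quasilinear elliptic equations*, in: Numerical Solution of Systems of Nonlinear Algebraic Equations (G. Byrne, C.A. Hall eds.), Academic Press, New York, 1973, 27–61. (Cited after [1]).

[7] Mezzadri F., Galligani E.: *A lagged diffusivity method for reaction-convection-diffusion equations with Dirichlet boundary conditions*, Applied Numerical Mathematics, 123 (2018), 300–319.

[8] Mezzadri F., Galligani E.: *A nonlinearity lagging method for non-steady diffusion equations with nonlinear convection terms*, Advances in Computational Mathematics, 45 (2019), 1185–1220.

[9] Ortega J.M., Rheinboldt W.C.: Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York, 1970.
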